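\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\name}[1]{\emph{\textbf{(#1)}}}

\title{Spare Agents in Heterogeneous Teams:\\ Convoys, Handovers and the Cost of Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ground vehicle can travel on water while some vessel carries it. Such team trajectories can be sampled by imposing a union of coupling constraints on a product of single-agent priors. One vessel per vehicle satisfies the constraints, which leave open what the remaining vessels do. We answer this question for Brownian priors, long horizons, and every sampler whose relative entropy from the prior is asymptotically minimal. In the plane no agent is spare: every vessel is used, and every possible handover occurs at a positive rate. This holds for all connected heterogeneous teams if and only if the dimension is at most two, and it persists in discrete time with speed limits. We then compute the minimal relative entropy per unit time of large teams, with the exact leading constant. In the plane, $n$ vehicles and $n$ vessels cost order $\log n$, against order $n$ for a fixed allocation. For large $n$, carrying $n$ vehicles with $n^2$ vessels costs less than carrying one vehicle with one vessel. Finally, raising the ratio of vessels to vehicles always lowers the leading cost if and only if the dimension is at most four.
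\end{abstract}

\section{Introduction}

Cooperative trajectories can be generated without cooperative data. Morales, Lin, Egerstedt and Pasqualetti~\cite{MLEP} take a product of single-agent priors and require each agent to satisfy its own constraint or a coupling constraint. In their river crossing, a vehicle on the water must be close to at least one vessel. They prove that their sampler gives positive probability to every pattern of cooperation that satisfies the constraints strictly. They also report that a second vessel, although unnecessary, takes part in a handover in $127$ of $500$ samples.

This observation raises a question about the prior and the constraints themselves: does a sampler that stays as close as possible to the prior leave a spare agent alone? One may expect so, because an idle agent can follow its prior at no cost, while keeping it near the others is costly. A spare vessel, however, also relaxes the constraint on the vessel in use. We determine which effect prevails, and how much a team gains from it.

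\medskip\noindent
\textbf{Related work.} Studies of guided sampling give upper bounds on the deviation of particular samplers from the prior~\cite{GAP,LEP}. We study the least deviation that any sampler can achieve. The closest mathematical results concern a single target that does not move. On a line, the configurations of $m$ particles that cover such a target form an $m$-dimensional cross. Its Dirichlet Laplacian has an isolated lowest eigenvalue. This was found for $m=2$ in~\cite{SRW}, studied for $m=3$ in~\cite{DLO}, and proved for every $m$ by Bakharev and Nazarov~\cite{BN}, who apply it to Brownian exit times. They also treat Fichera layers, which correspond to a fixed target in $\real^3$ after a radial reduction. Peres, Sousi and Stauffer~\cite{PSS} bound the probability that a Poisson field of Brownian particles keeps a target covered, up to logarithmic factors in the exponent when $d\le2$. We consider a finite fleet and any number of moving targets, and we obtain exact leading constants.

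Several of our tools are classical. We use the localization proof of the HVZ theorem~\cite[Ch.~3]{CFKS}, a cutoff argument from the theory of waveguides~\cite{GJ}, and the ground-state description of conditioned diffusions~\cite{Pin}. Our variational formula combines an eigenvalue, as for the Wiener sausage~\cite{DV}, with a capacity multiplied by a logarithm, as in entropic repulsion~\cite{BDZ}. A change of behavior between dimensions four and five, of the same origin as ours, appears in~\cite{BBH}.

\medskip\noindent
\textbf{Contributions.} The paper has four main results. First, we give a necessary and sufficient condition for every efficient sampler to repeat every pattern of cooperation with positive frequency (Theorem~\ref{thm:patterns}). Second, we prove that all connected teams satisfy the condition exactly when $d\le2$ (Theorem~\ref{thm:plane}), and we extend the planar result to the discrete time and the speed limits of~\cite{MLEP}. Third, we find the asymptotic cost of large teams in every dimension (Theorem~\ref{thm:large}). Fourth, we show that the benefit of additional vessels saturates exactly when $d\ge5$, at an explicit ratio (Corollary~\ref{cor:sat}).

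\section{Problem formulation}\label{sec:problem}

Let $J$ be a finite team of vehicles and vessels, with positions $x_i\in\real^d$. We write $i\sim j$ when vessel $j$ is able to carry vehicle $i$, and we assign a radius $r_{ij}>0$ to each such pair. Vessel $j$ is a \emph{carrier} of $i$ when $i\sim j$ and $|x_i-x_j|<r_{ij}$. The team is on open water, so a configuration is \emph{admissible} when every vehicle has a carrier:
\begin{equation}\label{eq:union}
 \min_{i\ \mathrm{vehicle}}\ \max_{j\sim i}\ \big(r_{ij}-|x_i-x_j|\big)>0 .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm or the Lebesgue measure, $\norm{\cdot}$ is the $L^2$ norm, and $B_R$ is the ball of radius $R$ centered at the origin.

\begin{assumption}\name{The team is connected}\label{as:conn}
The team has at least two agents, and the bipartite graph defined by $\sim$ is connected.
\end{assumption}

Assumption~\ref{as:conn} is in force throughout, since distinct components do not interact. The prior of agent $i$ is the law of $x_i(0)+\sqrt{2D_i}\,w_i(t)$, where $w_i$ is a Wiener process and $D_i>0$ is the diffusivity. The team prior $p^\otimes$ is the product of these laws, and $x(0)$ is fixed and admissible. Discrete time is treated in Proposition~\ref{prop:discrete}.

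Let $\C_T$ be the set of trajectories that are admissible throughout $[0,T]$. A \emph{sampler} is a family of laws $\mu_T$ with $\mu_T(\C_T)=1$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
 \KL(\mu_T\,\|\,p^\otimes)=-\log p^\otimes(\C_T)+\KL\big(\mu_T\,\|\,p^\otimes(\cdot\mid\C_T)\big),
\end{equation}
and it is \emph{efficient} when the last term is $o(T)$ as $T\to\infty$. Exact conditioning is efficient. It remains so when we add any task that has conditional probability $e^{-o(T)}$. Our results concern this class of samplers, and we make no claim that the algorithm of~\cite{MLEP} belongs to it.

The \emph{formation} of a subteam $A\subseteq J$ is its configuration modulo a common translation, that is, a point $y$ of $\Y_A=(\real^d)^A/\real^d$. Let $\Omega_A\subseteq\Y_A$ be the open set of formations in which every vehicle of $A$ has a carrier in $A$. We call $A$ \emph{viable} when $\Omega_A$ is nonempty. In that case $\Omega_A$ is star-shaped about the origin, and hence connected. We regard functions on $\Y_A$ as translation-invariant functions of the positions, and we define
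\begin{equation}\label{eq:E}
 \Gamma(f)=\sum_{i\in A}D_i|\nabla_if|^2,\qquad \En(f)=\int\Gamma(f),\qquad
 E_A=\inf_{0\ne f\in H^1_0(\Omega_A)}\frac{\En(f)}{\norm f^2}.
\end{equation}
Thus $E_A=\infty$ if $A$ is not viable, and $E_A=0$ if $A$ contains only vessels. The operator $H_A$ of the form $\En$ is $-\sum_iD_i\Delta_i$ with Dirichlet conditions. It is a Dirichlet Laplacian in suitable linear coordinates, and $e^{-tH_A}$ is the semigroup of the formation killed on leaving $\Omega_A$. A viable subteam $A$ is a \emph{convoy} when
\begin{equation}\label{eq:convoy}
 E_A<E_{A'}+E_{A''}\quad\text{for every partition of $A$ into nonempty $A'$ and $A''$.}
\end{equation}

\begin{example}\name{A fleet of identical vessels}\label{ex:fleet}
The team has $n$ vehicles of diffusivity $a$ and $m$ vessels of diffusivity $b$. Every vessel can carry every vehicle, with radius $r$. We write $E_{n,m}$ for $E_J$. Let $\lambda_d$ be the first Dirichlet eigenvalue of $B_1$, so that $E_{1,1}=(a+b)\lambda_d/r^2$. If each vehicle is instead allocated a vessel in advance, then the functions in \eqref{eq:E} are supported in a ball of radius $r$ in each vehicle variable. The infimum is then at least $na\lambda_d/r^2$.
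\end{example}

The \emph{spare agent problem} is to determine which agents cooperate under an efficient sampler, and how the minimal cost depends on the number of agents.

\section{Main results}\label{sec:main}

We begin by identifying $E_J$ as the minimal cost per unit time.

\begin{proposition}\name{Cost of cooperation}\label{prop:cost}
As $T\to\infty$, $-\log p^\otimes(\C_T)=E_JT+o(T)$. The same holds for every viable subteam, locally uniformly in its initial formation.
\end{proposition}
\begin{proof}
Let $f_T$ be the indicator of $B_{T^2}\subset\Y_J$, whose norm is polynomial in $T$. For large $T$, the formation at a given time $t\le T$ lies outside this ball with probability at most $e^{-cT^3}$. The formation at time $1$ has a square-integrable density. Hence
\[
 p^\otimes(\C_T)\le Ce^{-E_J(T-1)}\norm{f_T}+e^{-cT^3}.
\]
Conversely, the first eigenvalue $E^R$ of the connected set $\Omega_J\cap B_R$ tends to $E_J$ as $R\to\infty$. Its eigenfunction $\varphi$ is positive, continuous and bounded, and $p^\otimes(\C_T)\ge e^{-E^RT}\varphi(y(0))/\sup\varphi$.
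\end{proof}

\begin{lemma}\name{Splitting a team}\label{lem:split}
Let $A,A'$ be disjoint viable subteams. There are linear coordinates $(y_A,y_{A'},z)$ on $\Y_{A\cup A'}$, with $z\in\real^d$, in which the Dirichlet operator on $\Omega_A\times\Omega_{A'}\times\real^d\subseteq\Omega_{A\cup A'}$ is
\[
 H_A+H_{A'}-(D_A+D_{A'})\Delta_z,\qquad D_A=\Big(\sum_{i\in A}1/D_i\Big)^{-1}.
\]
Hence $E_{A\cup A'}\le E_A+E_{A'}$, with equality when no edge joins $A$ and $A'$. Moreover, $E_A$ is unchanged when the infimum in \eqref{eq:E} is taken over functions on the admissible configurations in $(\real^d)^A$.
\end{lemma}
\begin{proof}
Under the prior, $\bar x_A=D_A\sum_{i\in A}x_i/D_i$ is a Brownian motion of diffusivity $D_A$. Its covariance with $x_i$ is the same for every $i\in A$, so it is independent of $y_A$. The generator therefore splits in the coordinates $(y_A,\bar x_A)$, and in the coordinates $(y_A,y_{A'},z)$ with $z=\bar x_{A'}-\bar x_A$. The claims follow because the spectrum of $-\Delta$ on $\real^d$ starts at $0$.
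\end{proof}

\begin{lemma}\name{Ground state of a convoy}\label{lem:ground}
If $A$ is a convoy, then $E_A$ is a simple isolated eigenvalue of $H_A$, with a normalized eigenfunction $\psi_A$ that is positive on $\Omega_A$.
\end{lemma}
\begin{proof}
For a single vessel, $\Y_A$ is a point and $\psi_A=1$. Otherwise, every nonzero formation separates into two subteams at positive distance. A partition of unity on the unit sphere of $\Y_A$, combined with a radial cutoff at scale $R$, gives smooth functions with
\[
 \chi_0^2+\sum_{\{A',A''\}}\chi_{A',A''}^2=1 .
\]
Their gradients are $O(1/R)$, $\chi_0$ has compact support, and $A'$ is at distance at least $cR$ from $A''$ on the support of $\chi_{A',A''}$. Expanding the gradients gives the localization formula
\begin{equation}\label{eq:ims}
 \En(f)=\sum_\chi\En(\chi f)-\int f^2\sum_\chi\Gamma(\chi).
\end{equation}
Choose a finite $\Sigma>E_A$ that is below all the sums in \eqref{eq:convoy}. Once $cR$ exceeds all the radii, $\chi_{A',A''}f$ is supported in $\Omega_{A'}\times\Omega_{A''}\times\real^d$ for every $f\in C_c^\infty(\Omega_A)$. Lemma~\ref{lem:split} then gives
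\[
 \En(f)+\Sigma\norm{\chi_0f}^2\ge(\Sigma-CR^{-2})\norm f^2 .
\]
The term $\Sigma\norm{\chi_0f}^2$ is form-compact by Rellich's theorem, so the essential spectrum of $H_A$ lies in $[\Sigma,\infty)$. Thus $E_A$ is an isolated eigenvalue. Simplicity and positivity hold because $\Omega_A$ is connected.
\end{proof}

We now describe the trajectories of an efficient sampler. Fix a window length $\tau>0$. A \emph{pattern} is a Borel set $G$ of paths $[0,\tau]\to\Y_J$, with the uniform topology. Its frequency $F_T(G)$ is the fraction of the $M=\lfloor T/\tau\rfloor$ consecutive windows of length $\tau$ on which the formation follows a path in $G$.

\begin{theorem}\name{In a convoy, every pattern must occur}\label{thm:patterns}
Let $J$ be a convoy. For every pattern $G$ there is a number $\nu(G)$ such that $F_T(G)\to\nu(G)$ in probability under every efficient sampler. If $G$ is open and contains an admissible path, then $\nu(G)>0$.

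If $J$ is not a convoy, then there are an efficient sampler and a pair $i\sim j$ such that $j$ is never the only carrier of $i$ after time $1$.
\end{theorem}
\begin{proof}
Let $J$ be a convoy, and write $\psi=\psi_J$, $E=E_J$ and $K=e^{-\tau H_J}$. Define
\[
 K_Gf(y)=\E_y\big[f(y(\tau));\ \text{the path is admissible and lies in }G\big].
\]
This operator is bounded because $|K_Gf|\le K|f|$. Let $\nu(G)=e^{\tau E}\langle\psi,K_G\psi\rangle$. The positivity claim follows from $\psi>0$ and the full support of the Wiener measure.

Let $K_\theta=K+(e^\theta-1)K_G$. By Lemma~\ref{lem:ground}, the top of the spectrum of $K^2$ is a simple isolated eigenvalue. First-order perturbation theory for the self-adjoint operator $K_\theta^*K_\theta$ gives
\[
 \norm{K_\theta}^2=e^{-2\tau E}\big(1+2\theta\nu(G)+O(\theta^2)\big).
\]
The Markov property and the truncation of Proposition~\ref{prop:cost} give, for $|\theta|\le1$,
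\[
 \int_{\C_T}e^{\theta MF_T(G)}\,\mathrm dp^\otimes\le C\norm{K_\theta}^{M-1}\norm{f_T}+e^{M-cT^3}.
\]
Fix $\delta>0$ and let $\mathcal B=\{|F_T(G)-\nu(G)|>\delta\}$. We apply Markov's inequality with a small $\theta$ of each sign and divide by $p^\otimes(\C_T)=e^{-ET+o(T)}$. This yields $p^\otimes(\mathcal B\mid\C_T)\le e^{-c_\delta T}$ for large $T$, with $c_\delta>0$. The data processing inequality for the indicator of $\mathcal B$ then gives
\[
 \mu_T(\mathcal B)\le\frac{\KL(\mu_T\,\|\,p^\otimes(\cdot\mid\C_T))+\log2}{c_\delta T}\to0 .
\]

If $J$ is not a convoy, then $E_J=E_A+E_{A'}$ for a partition into viable subteams. Consider the event that the team is admissible on $[0,1]$, that its formation at time $1$ lies in a small ball about the origin, and that $A$ and $A'$ are each admissible on their own on $[1,T]$. By Proposition~\ref{prop:cost}, this event has probability $e^{-E_JT+o(T)}$, so conditioning on it is efficient. Any edge between $A$ and $A'$ has the stated property.
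\end{proof}

It remains to decide which teams are convoys.

\begin{theorem}\name{No agent is spare in the plane}\label{thm:plane}
If $d\le2$, then every connected team is a convoy, for all diffusivities and radii. If $d\ge3$, then some connected team of three agents is not a convoy.
\end{theorem}
\begin{proof}
Let $d\le2$. We first show that two disjoint convoys $A,A'$ joined by an edge satisfy
\begin{equation}\label{eq:bind}
 E_{A\cup A'}<E:=E_A+E_{A'} .
\end{equation}
Suppose otherwise. Then $Q(f)=\En(f)-E\norm f^2$ is non-negative on $H_0^1(\Omega_{A\cup A'})$. Let $\Phi=\psi_A(y_A)\psi_{A'}(y_{A'})$, with both factors extended by zero. Since $d\le2$, there are compactly supported Lipschitz functions $\eta_k(z)\ge0$, equal to $1$ on $B_k$, with $\norm{\nabla\eta_k}\to0$. By Lemma~\ref{lem:split},
\[
 Q(\eta_k\Phi)=(D_A+D_{A'})\norm{\nabla\eta_k}^2\to0 .
\]
The Cauchy--Schwarz inequality for $Q$ gives $Q(\eta_k\Phi,\varphi)\to0$ for every $\varphi\in C_c^\infty(\Omega_{A\cup A'})$. For large $k$, $\eta_k=1$ on the support of $\varphi$. Hence $\Phi$ is a weak solution of $-\sum_iD_i\Delta_i\Phi=E\Phi$ on the connected set $\Omega_{A\cup A'}$, and it is real analytic there.

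Let the edge join a vehicle $i\in A$ to a vessel of $A'$. Place $A\setminus\{i\}$ at one point and $A'\cup\{i\}$ at a distant point. All nearby formations lie in $\Omega_{A\cup A'}$, and $\Phi$ vanishes on them because $i$ has no carrier in $A$. By analyticity $\Phi\equiv0$, a contradiction. This proves \eqref{eq:bind}.

We now show, by induction on its size, that every connected viable subteam $A$ is a convoy. A single vessel is one. Given a partition of $A$ into $A'$ and $A''$, we may assume that both parts are viable. Their connected components $A_1,\dots,A_k$ are convoys by induction, and $E_{A'}+E_{A''}=\sum_lE_{A_l}$ by Lemma~\ref{lem:split}. Since $A$ is connected, two of the components are joined by an edge. Applying \eqref{eq:bind} to these two and Lemma~\ref{lem:split} to the rest gives \eqref{eq:convoy}.

Let $d\ge3$. Take a vehicle $0$ and vessels $1,2$, with $r_{01}=1$ and $r_{02}=\varepsilon<1$. Let $E=E_{\{0,1\}}$, $Q(f)=\En(f)-E\norm f^2$ and $s=|x_2-x_0|$. Let $\vartheta$ be $0$ for $s\le\varepsilon$, $\pi/2$ for $s\ge\sqrt\varepsilon$, and affine in $\log s$ in between. For $f\in C_c^\infty(\Omega_J)$, set $f_1=f\sin\vartheta$ and $f_2=f\cos\vartheta$. Vessel $1$ is a carrier on the support of $f_1$, so Lemma~\ref{lem:split} gives $Q(f_1)\ge D_2\norm{\nabla_2f_1}^2$. Since $s^2\le\varepsilon$ on the support of $f_2$, we also have $Q(f_2)\ge D_2\norm{\nabla_2f_2}^2-E\varepsilon\norm{f_2/s}^2$. Hardy's inequality $\norm{\nabla_2g}^2\ge\frac14\norm{g/s}^2$ and \eqref{eq:ims} yield
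\[
 Q(f)\ge\Big(\frac{D_2}4-E\varepsilon-\frac{\pi^2(D_0+D_2)}{\log^2\varepsilon}\Big)\norm{f/s}^2 .
\]
For small $\varepsilon$ this is non-negative, and $E_J=E_{\{0,1\}}+E_{\{2\}}$.
\end{proof}

\begin{corollary}\name{Every handover occurs at a positive rate}\label{cor:hand}
Let $d\le2$. There is $c>0$ such that the following holds under every efficient sampler, with probability tending to one. For every vehicle $i$ and all vessels $j,j'\sim i$, there are at least $cT$ non-overlapping time intervals that begin with $j$ as the only carrier of $i$ and end with $j'$ as its only carrier.
\end{corollary}
\begin{proof}
Place $j$ and all the vehicles adjacent to it at one point, and the other agents at a distant point. All nearby formations are admissible, with $j$ as the only carrier of $i$. The same applies to $j'$, and $\Omega_J$ is path connected. Hence the handover contains an open pattern with an admissible path, and Theorems~\ref{thm:patterns} and~\ref{thm:plane} apply.
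\end{proof}

These conclusions do not depend on continuous time or on Gaussian steps. Let the steps $u_i(t)=x_i(t+1)-x_i(t)$ be independent, with a density that depends only on $i$ and is bounded, even, and positive near the origin. Call a step of the team admissible when every vessel has $|u_j|<v^{\max}$, and every vehicle $i$ has a vessel $j$ that is its carrier at both ends of the step and satisfies $|u_i-u_j|<v^{\max}$. These are the open-water constraints of~\cite[Example~1]{MLEP}, with strict inequalities, imposed along each whole step as in the hardware experiment of that paper.

\begin{proposition}\name{Discrete time and speed limits}\label{prop:discrete}
In this model, with $d\le2$, the frequency of every pattern converges in probability to the same limit under all efficient samplers, and Corollary~\ref{cor:hand} holds.
\end{proposition}
\begin{proof}
Let $K_A$ be the one-step operator of the formation of $A$, restricted to admissible steps, and let $\kappa_A=\norm{K_A}$. Its kernel is symmetric, bounded and of bounded range. Small steps along the rays of $\Omega_A$ are admissible. Hence, for all $y,y'\in\Omega_A$, the kernel of $K_A^t$ is positive near $(y,y')$ for all large $t$.

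Let $K_{A|A'}$ allow only the steps that are admissible for $A$ and for $A'$ separately. Its kernel is at most that of $K_{A\cup A'}$, with equality when no edge joins the subteams. Taking $L^2$ norms in $z$ gives $\norm{K_{A|A'}}\le\kappa_A\kappa_{A'}$, and slowly varying functions of $z$ give equality. Thus $E_A=-\log\kappa_A$ obeys the inequality of Lemma~\ref{lem:split}, with the same case of equality.

With the partition of unity of Lemma~\ref{lem:ground}, the bounded range gives $K_A=\sum_\chi\chi K_A\chi+O(1/R)$ in norm. The term with $\chi_0$ is Hilbert--Schmidt, and the sum of the others has norm at most $\max\kappa_{A'}\kappa_{A''}$. For a convoy, $\kappa_A^2$ is therefore an isolated eigenvalue of $K_A^2$. Since $K_A^2$ is irreducible, the Perron--Frobenius theorem shows that it is simple, with a positive eigenfunction $\psi_A$. Then $K_A\psi_A=\kappa_A\psi_A$, so $\psi_A$ is bounded.

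To prove \eqref{eq:bind}, take $\Phi$ and $\eta_k$ as before and let $\kappa=\kappa_A\kappa_{A'}$. By symmetry of the kernel and the bound on the steps,
\[
 \langle\eta_k\Phi,(\kappa-K_{A|A'})\eta_k\Phi\rangle
 =\tfrac12\iint K_{A|A'}(y,y')\Phi(y)\Phi(y')\big(\eta_k(z)-\eta_k(z')\big)^2\le C\norm{\nabla\eta_k}^2 .
\]
Replacing $K_{A|A'}$ by $K_{A\cup A'}$ can only decrease the left-hand side. If $\kappa_{A\cup A'}=\kappa$, then $\kappa-K_{A\cup A'}$ is positive semidefinite, so $(\kappa-K_{A\cup A'})\eta_k\Phi\to0$ in $L^2$ and $K_{A\cup A'}\Phi=\kappa\Phi$. Irreducibility makes $\Phi$ positive almost everywhere on $\Omega_{A\cup A'}$, while it vanishes on an open subset. This proves \eqref{eq:bind}, and the induction in Theorem~\ref{thm:plane} shows that $J$ is a convoy.

Finally, $p^\otimes(\C_T)\ge\kappa_J^T\psi_J(y(0))/\sup\psi_J$, so the proof of convergence in Theorem~\ref{thm:patterns} applies with $K=K_J^\tau$. For large $\tau$, every handover has $\nu(G)>0$ by irreducibility.
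\end{proof}

\section{Asymptotic results}\label{sec:large}

We return to Brownian priors and measure what the handovers save in Example~\ref{ex:fleet}. The horizon is sent to infinity first, and the size of the team afterwards. For $\beta>0$, let
\begin{equation}\label{eq:I}
 I_d(\beta)=\inf\Big\{\frac{a\lambda_d}{R^2}+b\norm{\nabla\phi}^2:\ R>0,\ \phi\in H^1(\real^d),\ \phi\ge1\text{ on }B_R,\ \norm\phi^2\le\beta\Big\}.
\end{equation}
Since $|B_R|\le\beta$, the infimum is positive. Dilation gives $I_d(\beta)\le I_d(\theta^d\beta)\le\theta^{-2}I_d(\beta)$ for $\theta\in(0,1]$, so $I_d$ is continuous and nonincreasing.

\begin{theorem}\name{Cost of a large team}\label{thm:large}
\begin{enumerate}
\item[(i)] Let $d\ge1$, $n\to\infty$ and $m/n\to\beta\in(0,\infty)$. Then
\[
 E_{n,m}=(1+o(1))\,I_d(\beta)\,n^{1-2/d}\Big(\frac{2\log n}{d\,|B_r|}\Big)^{2/d}.
\]
\item[(ii)] Let $d=2$ and $m/n\to\infty$, with $n\ge1$ arbitrary. Then
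\[
 E_{n,m}=(1+o(1))\,\frac{4b}{r^2}\,\frac{\log n+\log\log(m/n)}{\log(m/n)} .
\]
\end{enumerate}
\end{theorem}

In the plane, $E_{n,n}$ is thus of order $\log n$, while a fixed allocation costs at least $na\lambda_2/r^2$. For one vehicle, $E_{1,m}\sim4b\log\log m/(r^2\log m)$, whatever the diffusivity of the vehicle. Moreover $E_{n,n^2}\to4b/r^2$, which is below $E_{1,1}=(a+b)\lambda_2/r^2$ because $\lambda_2\approx5.78$.

The proof uses three lemmas. By Lemma~\ref{lem:split}, we may work with functions $\Psi$ of all the positions. The first lemma spreads the vessels into a cloud with few holes, and keeps the vehicles inside the cloud and out of the holes.

\begin{lemma}\name{A cloud of vessels}\label{lem:upper}
Let $0<r'<r$ and $\rho>0$. Let $\phi\in H^1(\real^d)$ satisfy $\norm\phi^2\le m$ and $\phi^2\ge\rho$ on $B_{R+r}$, and let $p=e^{-\rho|B_{r'}|}$. Then
\[
 \sqrt{(1-p)E_{n,m}}\le\big(na\lambda_dR^{-2}+b\norm{\nabla\phi}^2\big)^{1/2}+C\sqrt{np},
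\]
where $C$ depends only on $a$, $b$ and $r-r'$.
\end{lemma}
\begin{proof}
We may assume $\norm\phi^2=m$, after replacing $\phi$ by $(\phi^2+\eta^2)^{1/2}$, where $\eta$ has the missing mass and arbitrarily small $\norm{\nabla\eta}$. Let $\Phi=\prod_jm^{-1/2}\phi(x_j)$, with the product over the vessels, and let $\E$ be the expectation under $\Phi^2$. Let $u$ be the normalized first eigenfunction of $B_R$. Fix a smooth $\omega$ with values in $[0,1]$ that equals $1$ on $[0,r']$ and vanishes beyond $(r+r')/2$. Given the positions of the vessels, define
\[
 w(z)=u(z)\,\omega\big(\min\nolimits_j|z-x_j|\big).
\]
A point of $B_R$ has no vessel within distance $r'$ with probability at most $(1-\rho|B_{r'}|/m)^m\le p$. Therefore
\[
 \E\norm w^2\ge1-p,\qquad(\E\norm{\nabla_zw}^2)^{1/2}\le\frac{\sqrt{\lambda_d}}R+C\sqrt p,\qquad\E\sum_j\norm{\nabla_jw}^2\le Cp .
\]
Let $\Theta(w)=\norm w\,(w/\norm w)^{\otimes n}$, a function of the $n$ vehicle positions, with $\Theta(0)=0$. The derivative of $\Theta$ preserves the norm in the direction of $w$ and multiplies it by $\sqrt n$ in the orthogonal directions, and the two images are orthogonal. Hence $\Theta$ is $\sqrt n$-Lipschitz in $L^2$.

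The function $\Psi=\Phi\,\Theta(w)$ is supported at positive distance from the inadmissible configurations, and $\norm\Psi^2=\E\norm w^2$. Over the vehicles, $\sum_i\norm{\nabla_i\Psi}^2=n\,\E\norm{\nabla_zw}^2$. Over the vessels, $\norm w\le1$ and the Lipschitz bound give $(\sum_j\norm{\nabla_j\Psi}^2)^{1/2}\le\norm{\nabla\phi}+C\sqrt{np}$. The triangle inequality completes the proof.
\end{proof}

For the lower bounds, call $\Psi$ a \emph{trial function} if it is Lipschitz, normalized, compactly supported in the admissible set, and symmetric in the vehicles and in the vessels. The root mean square over permutations does not increase $\En$, so $E_{n,m}$ is the infimum of $\En$ over trial functions. From now on, $\Prob$ and $\E$ refer to the density $\Psi^2$, and agent $1$ is a vehicle.

For a large scale $\ell$, let $s=\log\ell$. Let $k_0$ be a fixed smooth even probability density on $B_1$, rescaled to $B_\ell$, and let $k$ be its convolution with the uniform density on $B_s$. Then $k$ is supported in $B_{2\ell}$, with $k\le C\ell^{-d}$ and $\norm{\nabla k}^2\le C\ell^{-d-2}$. The smoothed densities of the vessels and of the vehicles are the random functions
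\[
 \varrho(z)=\sum_{j\ \mathrm{vessel}}k(z-x_j),\qquad\sigma(z)=\sum_{i\ \mathrm{vehicle}}k(z-x_i).
\]
The second lemma shows that a cloud of logarithmic density is necessary.

\begin{lemma}\name{Density of vessels around a vehicle}\label{lem:density}
Let $\ell\to\infty$, let $n\le\ell^{d+o(1)}$, and let $\Psi$ be trial functions with $\En(\Psi)=o(n/\ell^2)$. If $\rho\sim2\log\ell/|B_r|$, then
\[
 \sup_{|h|\le2\ell}\E\big(1-\varrho(x_1+h)/\rho\big)_+\to0 .
\]
\end{lemma}
\begin{proof}
Translating $x_1$ by $h$, with the other agents fixed, changes the law $\Prob$ in total variation by at most
\begin{equation}\label{eq:shift}
 |h|\,\norm{\nabla_1\Psi}\le|h|\sqrt{\En(\Psi)/(an)}=o(1),\qquad\text{uniformly for }|h|\le3\ell .
\end{equation}
Fix $\varepsilon\in(0,1)$. Let $N(z)$ count the vessels within distance $s$ of $z$, and let $V_i\ge1$ count the vehicles within distance $2s$ of $x_i$. For $h$ uniform on $B_\ell$, the expected number of other vehicles within $2s$ of $x_1+h$ is at most $n(2s/\ell)^d\le\ell^{o(1)}$. By \eqref{eq:shift}, $\Prob(V_1>\ell^\varepsilon)\to0$.

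Fix a vehicle $i$. Fix also the positions of all the vehicles, the set $S$ of vessels in $x_i+B_s$, and the positions of the other vessels. On the slice $(x_i+B_s)^S$, the function $\Psi$ vanishes on a fraction at least $(1-q)^{|S|}$ of the volume, where $q=(r/s)^d$. By the Cauchy--Schwarz inequality, its variance under the uniform law on the slice is at least $(1-q)^{|S|}$ times its mean square. The Poincar\'e constant of a product of equal balls is that of one ball. Hence, on the slice,
\[
 \int\sum_{j\in S}|\nabla_j\Psi|^2\ge cs^{-2}(1-q)^{|S|}\int\Psi^2 ,
\]
where $c$ depends only on $d$. We divide by $V_i$, which is constant on the slice, integrate over the slices, and sum over $i$. The vehicles within $s$ of a given vessel are within $2s$ of each other, so their weights $1/V_i$ add up to at most $1$. Therefore
\[
 \E\big[(1-q)^{N(x_1)}/V_1\big]\le Cs^2\,\En(\Psi)/n\le\ell^{-2+o(1)} .
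\]
If $N(x_1)<(1-\varepsilon)\rho|B_s|$ and $V_1\le\ell^\varepsilon$, then the random variable on the left is at least $\ell^{-2+\varepsilon-o(1)}$, because $q\to0$ and $q\rho|B_s|\sim2\log\ell$. Markov's inequality and \eqref{eq:shift} give
\[
 \sup_{|h|\le3\ell}\Prob\big(N(x_1+h)<(1-\varepsilon)\rho|B_s|\big)\to0 .
\]
Since $\varepsilon$ is arbitrary and $\varrho=k_0*N/|B_s|$, the claim follows from Jensen's inequality.
\end{proof}

The third lemma bounds $\En$ in terms of the smoothed densities. It is a quantitative form of the lower semicontinuity of Fisher information in mean-field limits~\cite{HM}.

\begin{lemma}\name{Energy of the smoothed densities}\label{lem:mf}
Every trial function satisfies
\[
 \En(\Psi)\ge\E\big[a\norm{\nabla\sqrt{1+\sigma}}^2+b\norm{\nabla\sqrt{1+\varrho}}^2\big]-C(n+m)\ell^{-d-2}.
\]
\end{lemma}
\begin{proof}
We treat the vessels, since the same argument applies to the vehicles. Let $U=\int[(1+\varrho)\log(1+\varrho)-\varrho]\,\mathrm dz$ and $W=\int|\nabla\varrho|^2/(1+\varrho)\,\mathrm dz$. Integration by parts gives $\nabla_jU=\int k(z-x_j)\nabla\varrho/(1+\varrho)\,\mathrm dz$, so $\sum_j|\nabla_jU|^2\le W$ by Jensen's inequality. Moreover,
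\[
 \sum_j\Delta_jU=\int\log(1+\varrho)\,\Delta\varrho+\sum_j\int\frac{|\nabla k(z-x_j)|^2}{1+\varrho}\le-W+m\norm{\nabla k}^2 .
\]
Expanding $\sum_j\norm{\nabla_j\Psi-\frac12\Psi\nabla_jU}^2\ge0$ yields
\[
 \sum_j\norm{\nabla_j\Psi}^2\ge-\E\sum_j\big(\tfrac12\Delta_jU+\tfrac14|\nabla_jU|^2\big)\ge\tfrac14\E W-\tfrac m2\norm{\nabla k}^2,
\]
and $W/4=\norm{\nabla\sqrt{1+\varrho}}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(i)]
Let $\rho=2\log n/(d|B_r|)$ and $L=(n/\rho)^{1/d}$. The claim is that $E_{n,m}\sim I_d(\beta)n/L^2$.

For the upper bound, fix $r'<r$ and $\beta'<\beta$, and define $\rho'$ and $L'$ with $r'$ in place of $r$. Let $(R,\phi)$ be feasible for $I_d(\beta')$. We apply Lemma~\ref{lem:upper} to $\sqrt{\rho'}\phi(\cdot/L')$, whose mass is at most $\beta'n\le m$ for large $n$, with radius $RL'-r$. Here $p=n^{-2/d}=o(L'^{-2})$, so
\[
 E_{n,m}\le(1+o(1))\big(a\lambda_dR^{-2}+b\norm{\nabla\phi}^2\big)\,n/L'^2 .
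\]
We optimize over $(R,\phi)$ and let $r'\uparrow r$ and $\beta'\uparrow\beta$.

For the lower bound, take trial functions with $\En(\Psi)\le E_{n,m}+o(n/L^2)$, and let $\ell=L/\log n$. By the upper bound, Lemma~\ref{lem:density} applies. The error term in Lemma~\ref{lem:mf} is $o(n/L^2)$. Fix a small $\varepsilon>0$ and let $Z=\{z:\varrho(z)\ge(1-\varepsilon)\rho\}$. Lemma~\ref{lem:density} gives
\[
 \E\int_{Z^c}\sigma=n\int k(h)\,\Prob\big(\varrho(x_1+h)<(1-\varepsilon)\rho\big)\,\mathrm dh=o(n).
\]
Hence $\int_{Z^c}\sigma\le\varepsilon^3n$ with probability tending to one. Fix a configuration with this property. Then $0<|Z|\le m/((1-\varepsilon)\rho)=o(n)$, and we define $R$ by $|B_{RL}|=|Z|$.

Let $v=(\sqrt{1+\sigma}-1-\varepsilon\sqrt{n/|Z|})_+$. From $\sqrt\sigma-1\le\sqrt{1+\sigma}-1\le\sqrt\sigma$ we obtain, for large $n$,
\[
 |\{v>0\}|\le(1+\varepsilon)|Z|,\qquad
 \norm v\ge\sqrt{(1-\varepsilon^3)n}-\sqrt{|Z|}-\varepsilon\sqrt n\ge(1-2\varepsilon)\sqrt n .
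\]
By the Faber--Krahn inequality, balls minimize the first Dirichlet eigenvalue at a given volume. Therefore
\[
 \norm{\nabla\sqrt{1+\sigma}}^2\ge\norm{\nabla v}^2\ge(1-O(\varepsilon))\,\lambda_dR^{-2}\,n/L^2 .
\]
Next, $\sqrt{1+\varrho}-1$ has squared norm at most $m$, and it is at least $(1-\varepsilon)\sqrt\rho$ on $Z$ for large $n$. Write its symmetric decreasing rearrangement as $(1-\varepsilon)\sqrt\rho\,\phi(\cdot/L)$. Then $\phi\ge1$ on $B_R$ and $\norm\phi^2\le m/((1-\varepsilon)^2n)$. By the P\'olya--Szeg\H{o} inequality, rearrangement does not increase the norm of the gradient, so
\[
 \norm{\nabla\sqrt{1+\varrho}}^2\ge(1-\varepsilon)^2\norm{\nabla\phi}^2\,n/L^2 .
\]
Thus the random variable in Lemma~\ref{lem:mf} is at least $(1-O(\varepsilon))I_d(\beta+O(\varepsilon))\,n/L^2$ with probability tending to one. It is always non-negative. Letting $\varepsilon\downarrow0$ completes the proof.
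\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(ii)]
Let $t=\log(m/n)$ and $\Lambda=\log(nt)$, which both tend to infinity. The claim is that $E_{n,m}\sim4b\Lambda/(r^2t)$.

For the upper bound, fix $r'<r$ and let $\rho'=\Lambda/(\pi r'^2)$, $R^2=nt^2/\Lambda$ and $R_1^2=m/(\pi\rho')$. Then $R\to\infty$ and $\log(R_1/2R)\sim t/2$. The function
\[
 \phi(z)=\sqrt{\rho'}\,\min\Big\{1,\frac{\log_+(R_1/|z|)}{\log(R_1/2R)}\Big\}
\]
satisfies $\norm\phi^2\le m$ and $\norm{\nabla\phi}^2=2\pi\rho'/\log(R_1/2R)\sim4\Lambda/(r'^2t)$. In Lemma~\ref{lem:upper}, both $n/R^2=\Lambda/t^2$ and $np=1/t$ are $o(\Lambda/t)$. Letting $r'\uparrow r$ gives the upper bound.

For the lower bound, take trial functions with $\En(\Psi)\le E_{n,m}+o(\Lambda/t)$. Let $\rho=\Lambda/(\pi r^2)$, $\ell^2=nt/(\Lambda\log t)$ and $L^2=mt/\Lambda$. Then $2\log\ell\sim\Lambda$, $n\le\ell^{2+o(1)}$ and $\ell^2\En(\Psi)/n=O(1/\log t)$, so Lemma~\ref{lem:density} applies. Let $\phi\ge0$ be such that $\phi^2/m$ is the density of $x_j-x_1$ for a vessel $j$. Then
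\[
 \norm\phi^2=m,\qquad b\norm{\nabla\phi}^2\le\En(\Psi),\qquad\int k\phi^2=\E\varrho(x_1)\ge(1-o(1))\rho .
\]
The middle bound follows by differentiating the marginal and applying the Cauchy--Schwarz inequality, as in~\cite{HO}.

We split $\phi$ into its Fourier components on $|\xi|\le1/L$, on $1/L<|\xi|\le1/\ell$, and on $|\xi|>1/\ell$. By the Cauchy--Schwarz inequality in $\xi$, the first component is bounded pointwise by $\norm\phi/L=\sqrt{\Lambda/t}$, and the second by $(\log(L/\ell)/2\pi)^{1/2}\norm{\nabla\phi}$. The third has $L^2$ norm at most $\ell\norm{\nabla\phi}$. Since $k\le C\ell^{-2}$, the triangle inequality in $L^2(k\,\mathrm dz)$ gives
\[
 (1-o(1))\sqrt\rho\le\sqrt{\Lambda/t}+\Big(\sqrt{\log(L/\ell)/2\pi}+C\Big)\norm{\nabla\phi}.
\]
The first term on the right is $o(\sqrt\rho)$, and $\log(L/\ell)\sim t/2$. Hence $\En(\Psi)\ge(1-o(1))\,4\pi b\rho/t$, as claimed.
\end{proof}

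By Theorem~\ref{thm:plane}, a single weak vessel can be spare as soon as $d\ge3$. For a positive fraction of a large identical fleet, the critical dimension is higher.

\begin{corollary}\name{Saturation of the fleet}\label{cor:sat}
If $d\le4$, then $I_d$ is strictly decreasing on $(0,\infty)$. If $d\ge5$, then $I_d$ is strictly decreasing on $(0,\beta^\star]$ and constant on $[\beta^\star,\infty)$, where
\[
 \beta^\star=\frac{4\lambda_d}{d(d-2)(d-4)}\,\frac ab .
\]
\end{corollary}
\begin{proof}
Along a minimizing sequence in \eqref{eq:I}, $R$ stays in a compact subset of $(0,\infty)$ and $\phi$ is bounded in $H^1$. Hence a minimizer exists. After rearrangement and truncation, $\phi$ is radial and equals $1$ on $B_R$.

Suppose that $I_d(\beta)=I_d(\beta')$ for some $\beta'>\beta$. A minimizer for $\beta$ is then a minimizer for $\beta'$ at which the mass constraint is slack. Hence $\phi$ is harmonic outside $B_R$. A nonzero radial harmonic function is square integrable at infinity only if $d\ge5$, and then $\phi=\min\{1,(R/|z|)^{d-2}\}$. For this function,
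\[
 \norm{\nabla\phi}^2=d(d-2)|B_R|/R^2,\qquad\norm\phi^2=2(d-2)|B_R|/(d-4).
\]
Small dilations are feasible for $\beta'$, so the objective is stationary in $R$. This gives $2a\lambda_d=b\,d(d-2)^2|B_R|$, and thus $\beta\ge\norm\phi^2=\beta^\star$. Conversely, for $d\ge5$ this pair minimizes the objective in the absence of a mass constraint, because the harmonic function minimizes $\norm{\nabla\phi}$ for each $R$. Hence $I_d$ is constant on $[\beta^\star,\infty)$.
\end{proof}

For $d\le4$, a large team that leaves a fixed fraction of its vessels unused therefore pays a constant factor above the minimum, whatever the ratio $\beta$. For $d\ge5$, as when cooperation requires five or more coordinates to match, the vessels beyond $\beta^\star n$ do not change the cost to leading order.

\section{Conclusion}

A union of coupling constraints makes independent agents attract each other. In the plane the attraction holds every connected team together, so any sampler that stays asymptotically closest to the prior uses every agent and performs every handover at a positive rate. The handovers lower the cost of carrying $n$ vehicles with $n$ vessels from order $n$ to order $\log n$. These results assume Brownian or random-walk priors, open water, and no collision avoidance. It remains open whether they extend to learned priors with memory, and which guidance methods are efficient in the sense of \eqref{eq:cost}.

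\end{document}
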